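# The Monotone Theory with Few Rounds and Few Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a boolean function on $n$ variables that has a DNF with $t$ terms and a CNF with $s$ clauses is PAC-learnable under any distribution in polynomial time with $O((\log\log nt)^2)$ rounds of membership queries. Bshouty's parallel algorithm for this class uses a logarithmic number of rounds.

We then consider Bshouty's larger class $\tau$-CDNF, where the CNF is only required to be implied by the target and to $\tau$-approximate it. We learn this class with error $\tau+\epsilon$, in polylogarithmic time with polynomially many processors, from $O((st/\epsilon)\log n\log t\log(1/\epsilon))$ examples plus a term that does not depend on $n$ or $t$. The previous bound was of order $stn/\epsilon^2$.

## 1 Introduction

Valiant [V84] asked whether DNF formulas can be learned in polynomial time under every distribution. Under cryptographic assumptions, membership queries do not make this problem easier [AK95]. They do help for subclasses. Bshouty [Bs93] introduced the monotone theory and used it to learn CDNF, the functions that have both a small DNF and a small CNF. This class contains the small decision trees. For $t$ terms and $s$ clauses his algorithm asks $O(st)$ equivalence queries, and it is highly sequential.

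In [Bs95] Bshouty extended this result in two ways. Suppose that $f$ has $t$ terms and implies a CNF $g$ with $s$ clauses, where $\Pr_D[f\ne g]\le\tau$. The main theorem of [Bs95] (Theorem 14 there) learns $f$ with error $\tau+\epsilon$ from
$$O\left(\frac{s}{\epsilon^2}\left(tn+\ln\frac1\epsilon+\ln^2 s+\ln^2\frac1\delta\right)\right)$$
examples. The algorithm can also be run efficiently in parallel. It repeatedly merges positive examples in pairs, so its number of rounds of queries is logarithmic.

Later algorithms with few rounds handle decision trees of small depth [BH19] and DNF under the uniform distribution [F07]. Decision trees can also be learned by linear algebra [BBBKV00], but that method is not known to cover CDNF. Alman, Nadimpalli, Patel and Servedio [ANPS25] use random walks to find, in quasi-polynomial time, a list that contains a term of any DNF. We know of no published improvement of the number of rounds of [Bs95] for CDNF, or of its number of examples for $\tau$-CDNF.

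In this paper we improve both. We show that CDNF is learnable in polynomial time with
$$O\big((\log\log nt)^2\big)$$
rounds of queries. This is an exponential improvement, and the bound does not depend on $s$, $\epsilon$ or $\delta$. We also show that $\tau$-CDNF is learnable efficiently in parallel, with error $\tau+\epsilon$, from
$$O\left(\frac s\epsilon\log\frac1\epsilon\left(t\min\{n,\ \log n\log t\}+\log\frac{s}{\epsilon\delta}\right)\right)$$
examples. The two bounds come from different algorithms. The first solves semidefinite programs between its rounds, and we do not claim that it runs in polylogarithmic parallel time. We do not prove that either bound is optimal.

The sequential algorithms of [V84, A88, Bs93] walk from a positive example down to a minimal one. We ask for less: a positive assignment that is covered by a few terms. Randomized greedy deletion, as in the parallel search of [KUW88], finds such an assignment in $O(\log n)$ rounds, even when the target is not monotone. If the target also has a small CNF, one round of queries predicts a long sequence of deletions, and $O(\log\log nt)$ rounds suffice. We then need to merge only very small groups of examples. A semidefinite program chooses the groups so that rare examples are also grouped with each other.

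Section 2 describes the model. Section 3 recalls the monotone theory and introduces thin subsets, and section 4 shows how to find them. In section 5 we use them to learn the monotone extension of a function. Section 6 contains the algorithm for CDNF and section 7 the parallel algorithm for $\tau$-CDNF.

## 2 The Model

The target is a function $f:\{0,1\}^n\to\{0,1\}$. The learner receives independent *examples* $(x,f(x))$, where $x$ has an unknown distribution $D$. It may also ask *membership queries*, which return the value of $f$ at assignments of its choice. It must reach the required error with probability at least $1-\delta$. The learner is given $\epsilon,\delta\in(0,1/2)$ and the size bounds $t$ and $s$. We assume $n,t\ge2$, and $\log$ is to base 2.

A *round* is a batch of membership queries that are all chosen before any of them is answered. An algorithm is *efficient in parallel* if its number of processors is polynomial, and its time is polylogarithmic, in $n,t,s$ and the inverses of its accuracy and confidence parameters. We allow coins with any bias. Rounding the biases changes the failure probability by a negligible amount.

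Throughout, $f$ has a fixed DNF with at most $t$ terms, and *term* means a term of this DNF. We call $f$ a *$\tau$-CDNF* if there is a CNF $g$ with at most $s$ clauses such that $f\Rightarrow g$ and $\Pr_D[f\ne g]\le\tau$. We call it a *CDNF* if we can take $g\equiv f$. Our hypotheses are conjunctions of DNF formulas.

## 3 The Monotone Theory

### 3.1 Monotone Extensions

The material in this subsection is from [Bs93, Bs95].

Fix an assignment $a$. We identify an assignment $x$ with the set $X=\{i: x_i\ne a_i\}$ and write $f(X)$ for $f(x)$. The set $X$ is *positive* if $f(X)=1$. A conjunction of literals $T$ is then given by two sets $P_T$ and $N_T$, where
$$T(X)=1\iff P_T\subseteq X\ \text{ and }\ N_T\cap X=\emptyset .$$

The *monotone extension* $\mathcal M_a(f)$ is 1 on $X$ if $X$ has a positive subset. For a family of sets $\mathcal Z$, let $h_{\mathcal Z}$ be the DNF that is 1 on $X$ if $X$ contains a member of $\mathcal Z$. In that case we say that $\mathcal Z$ *covers* $X$.

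**Definition 1.** A function $h$ belongs to $\mathcal M_a^{D,\eta}(f)$ if $h\Rightarrow\mathcal M_a(f)$ and $\Pr_D[f=1,\ h=0]\le\eta$.

**Lemma 1.** The following hold.

1. If all members of $\mathcal Z$ are positive then $h_{\mathcal Z}\Rightarrow \mathcal M_a(f)$.
2. If $C$ is a clause, $f\Rightarrow C$ and $C(a)=0$, then $\mathcal M_a(f)\Rightarrow C$.
3. If $X$ and $Y$ satisfy the same term then $X\cap Y$ satisfies it.

**Proof.** Parts 1 and 3 follow from the definitions. For part 2, if $C(X)=0$ then $X$ contains no variable of $C$. Hence $C$, and therefore $f$, is 0 on every subset of $X$. $\Box$

### 3.2 Thin Subsets

The assignment $a$ stays fixed until the end of section 5.

**Definition 2.** An *$r$-union* is a set $P_{T_1}\cup\dots\cup P_{T_r}$, where $T_1,\dots,T_r$ are terms, not necessarily distinct. A positive set $Z$ is an *$r$-thin subset* of $X$ if $Z\subseteq U\subseteq X$ for some $r$-union $U$.

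There are at most $\min\{2^n,t^r\}$ $r$-unions. The learner never has to find $U$ or to recognize that a subset is thin. The next two lemmas show that thin subsets generalize.

**Lemma 2.** Take $m\ge \frac1\eta\left(2t\min\{n,r\ln t\}+\ln\frac2\delta\right)$ examples. With probability at least $1-\delta$ the following holds for all sets $X_1,\dots,X_u$ with $u\le 2t$ and all families $\mathcal Z$ of positive sets. If every positive example contains some $X_i$, and $\mathcal Z$ contains an $r$-thin subset of every $X_i$, then $h_{\mathcal Z}\in\mathcal M_a^{D,\eta}(f)$.

**Proof.** There are at most $2\min\{2^n,t^r\}^{2t}$ families $\mathcal U$ of at most $2t$ $r$-unions. A family with $\Pr_D[f=1,\ h_{\mathcal U}=0]>\eta$ covers all the positive examples with probability at most $e^{-\eta m}$. So with probability at least $1-\delta$ no such family does.

Now choose $Z_i\in\mathcal Z$ and $r$-unions $U_i$ with $Z_i\subseteq U_i\subseteq X_i$. The family $\mathcal U=\{U_1,\dots,U_u\}$ covers all the positive examples, and $h_{\mathcal U}\Rightarrow h_{\mathcal Z}$. Together with lemma 1 this gives the result. $\Box$

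**Lemma 3.** Let $X_1,\dots,X_N$ be independent sets with distribution $\mu$, let $W$ be a family of sets, and let $K\ge r$ and $\beta>0$. With probability at least $1-(tN\beta)^K$ the following holds for every $r$-union $U$. If there are $K$ indices $i$ with $U\subseteq X_i$ and $X_i\in W$, then $\mu\{X\in W: U\subseteq X\}\ge\beta$.

**Proof.** An $r$-union that violates the last inequality has $K$ such indices with probability at most $(N\beta)^K$. There are at most $t^r\le t^K$ $r$-unions. $\Box$

## 4 Finding a Thin Subset

We maintain a positive set $Y$ and a subset $A\subseteq Y$ of elements that will never be deleted. The pair $(Y,A)$ is *$k$-good* if $Y$ satisfies a term $T$ with $|P_T\setminus A|\le k$. Define
$$E(Y)=\{i\in Y: f(Y\setminus\{i\})=0\}.$$
This set is found in one round. If $Y$ satisfies a term $T$ then $E(Y)\subseteq P_T$.

A *$\rho$-subset* of a set includes each element independently with probability $\rho$. Put $L=\ln(20t)$. The procedure in figure 1 takes real numbers $k\ge1$ and $0<k'\le k$.

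> **Step**$(Y,A,k,k')$
>
> 1) Draw $60t$ independent $(1-e^{-L/k})$-subsets $B$ of $Y\setminus A$. Let $Y_0$ be the first of the sets $Y\setminus B$ that is positive, or $Y$ if there is none.
> 2) Put $\rho=1/(60k)$ and $J=\lceil 2400Lk/k'\rceil$. Draw independent $\rho$-subsets $B_1,\dots,B_J$ of $Y_0\setminus A$.
> 3) For $j=1,\dots,J$: if $Y_{j-1}\setminus B_j$ is positive then $Y_j\leftarrow Y_{j-1}\setminus B_j$, else $Y_j\leftarrow Y_{j-1}$.
> 4) Choose $j^*\in\{1,\dots,J\}$ uniformly. Return $Y'=Y_J$ and $A'=(A\cup E(Y_{j^*}))\cap Y_J$.

Figure 1: *One step towards a thin subset.*

We say that iteration $j$ *succeeds* if $Y_{j-1}\setminus B_j$ is positive.

**Lemma 4.** Suppose $(Y,A)$ is $k$-good. Then $A'\setminus A\subseteq P_T\subseteq Y$ for some term $T$, and with probability at least $3/4$ the pair $(Y',A')$ is $k'$-good.

**Proof.** All the sets $Y_j$ are positive. The first claim holds for any term satisfied by $Y_{j^*}$. For the second claim we exclude five events, each of probability at most $1/20$.

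Consider a term which shows that $(Y,A)$ is $k$-good. Each set $Y\setminus B$ in line 1 satisfies it with probability at least $e^{-L}=1/(20t)$. So the probability that none of these sets is positive is at most $e^{-3}<1/20$.

If $|P_T\setminus A|>3k$, then $P_T\subseteq Y\setminus B$ has probability at most $e^{-3L}$. The probability that this happens for some term and some $B$ is at most $60t^2/(20t)^3<1/20$. Excluding these two events, we have
$$|P_T\setminus A|\le 3k\quad\text{for every term $T$ with }P_T\subseteq Y_0. \tag{1}$$

Given the past, $Y_{j-1}$ satisfies some term $T$, and iteration $j$ succeeds if $B_j$ misses $P_T$. By (1) it fails with probability at most $3k\rho=1/20$. The third excluded event is that iteration $j^*$ fails.

For a term $T$, let $m_j(T)=|P_T\setminus(A\cup E(Y_j))|$ if iteration $j$ succeeds, and $m_j(T)=0$ otherwise. Define
$$\Phi_j(T)=\mathbf 1[P_T\subseteq Y_j]\prod_{i=1}^{j}\big(1+\rho\, m_i(T)\big).$$
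We claim that $\Phi_j(T)$ is a supermartingale. Fix a past with $P_T\subseteq Y_{j-1}$ and put $F=P_T\setminus A$. In iteration $j$ the value of $\Phi$ is multiplied by

- $1$, if the iteration fails;
- $0$, if it succeeds and $B_j\cap F\ne\emptyset$;
- $1+\rho\,m_j(T)$, if it succeeds and $B_j\cap F=\emptyset$.

Let $B$ be a value of $B_j$ of the third kind, and let $i$ be one of the $m_j(T)$ elements of $F\setminus E(Y_{j-1}\setminus B)$. Then $Y_{j-1}\setminus(B\cup\{i\})$ is positive, so $B\cup\{i\}$ is of the second kind. Its probability is $\frac{\rho}{1-\rho}\Pr[B_j=B]\ge\rho\Pr[B_j=B]$. Different pairs $(B,i)$ give different sets, because $i$ is the only element of $F$ in $B\cup\{i\}$. So the expected gain from the third kind is at most the expected loss from the second kind. This proves the claim.

By Markov's inequality, the probability that $\Phi_J(T)>20t$ for some term is at most $1/20$. Exclude this event too, and let $T^*$ be the first term satisfied by $Y_J$. Then
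$$\sum_{j=1}^J\ln\big(1+\rho\,m_j(T^*)\big)\le L .$$
Since $\rho k'\le1$ we have $\ln(1+\rho k')\ge\rho k'/2$. Hence at most $2L/(\rho k')\le J/20$ indices $j$ have $m_j(T^*)>k'$. The fifth excluded event is that $j^*$ is one of them.

Now iteration $j^*$ succeeds and $P_{T^*}\subseteq Y_J$. Therefore $|P_{T^*}\setminus A'|=m_{j^*}(T^*)\le k'$. $\Box$

Lines 1 and 4 take one round each. Line 3 looks sequential, and the next lemma deals with it. Its second part is the only place where we need $f$ itself to have a small CNF.

**Lemma 5.**

1. If $k'=k/2$, then line 3 can be executed efficiently in parallel with $O(1)$ rounds.
2. Suppose $f$ is a CDNF, $(41L)^4\le k\le n$ and $k'=\sqrt k$. Then line 3 can be simulated in polynomial time with one round. The simulation is exact with probability at least $19/20$ over $B_1,\dots,B_J$.

**Proof.** In part 1 we have $J=O(\log t)$. Divide the iterations into $O(1)$ blocks of length at most $\lceil\log t\rceil$. At the start of a block, query all the $O(t)$ sets that can be obtained by deleting some of its sets $B_j$ from the current set. The answers determine the iterations of the block.

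For part 2, write $Y[I]=Y_0\setminus\bigcup_{j\in I}B_j$ for $I\subseteq\{1,\dots,J\}$. Every set tested in line 3 has this form. We have $\rho J\le 41L/\sqrt k\le k^{-1/4}$. Since $k^{1/4}>61$, this also gives $J+1\le k$. Put
$$c=\left\lfloor \frac{4\ln(20(s+t))}{\ln k}\right\rfloor$$
and query $Y[I]$ for all $I$ with $|I|\le2c$. The number of queries is at most $(J+1)^{2c}\le k^{2c}\le(20(s+t))^8$.

Consider the terms of $f$ and the negations of its clauses. These are at most $s+t$ conjunctions $\Gamma$. Every set satisfies one of them, and $f$ is constant on each of them. The elements of $Y_0$ belong to $\bigcup_jB_j$ independently, each with probability at most $k^{-1/4}$. So, except with probability $(s+t)k^{-(c+1)/4}\le1/20$, every $\Gamma$ with $N_\Gamma\cap Y_0\subseteq\bigcup_jB_j$ has $|N_\Gamma\cap Y_0|\le c$. We claim that in this case, for every $I$,
$$f(Y[I])=\bigvee_{\substack{I_1\subseteq I\\ |I_1|\le c}}\ \bigwedge_{\substack{I_0\subseteq I\\ |I_0|\le c}}f\big(Y[I_1\cup I_0]\big). \tag{2}$$

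Let $\Gamma$ be satisfied by $Y[I]$. Then $N_\Gamma\cap Y_0\subseteq\bigcup_{j\in I}B_j$, so this set has at most $c$ elements. Choose $I_\Gamma\subseteq I$ with $|I_\Gamma|\le c$ and $N_\Gamma\cap Y_0\subseteq\bigcup_{j\in I_\Gamma}B_j$. Every $Y[I']$ with $I_\Gamma\subseteq I'\subseteq I$ contains $P_\Gamma$ and misses $N_\Gamma$, and so $f(Y[I'])=f(Y[I])$. If this value is 1, take $I_1=I_\Gamma$. If it is 0, take $I_0=I_\Gamma$ for every $I_1$. This proves (2).

The right side of (2) is computed from the answers in polynomial time. $\Box$

**Theorem 6.** In each of the following cases there is a randomized algorithm that, given a positive set $X$, uses $O(r)$ rounds and returns a positive subset of $X$. With probability at least $2^{-r}$ this subset is $r$-thin.

1. For any $f$ with $t$ terms, $r=r_1=\lfloor\log n\rfloor+1$, and the algorithm is efficient in parallel.
2. For a CDNF $f$, $r=r_2=O(\log\log nt)$, and the algorithm runs in polynomial time.

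**Proof.** Start with $k=n$ and the $n$-good pair $(X,\emptyset)$. While $k\ge1$, apply **Step** and replace $k$ by $k'$. In case 1 always take $k'=k/2$, which gives $r_1$ steps. In case 2 take $k'=\sqrt k$ as long as $k\ge(41L)^4$, and $k'=k/2$ afterwards. This gives $r_2=O(\log\log n+\log L)$ steps. At the end query $A$, and return $A$ if it is positive and $X$ otherwise.

Lemma 5 gives the bounds on rounds and time. By lemmas 4 and 5, a step that starts with a $k$-good pair is executed exactly and ends with a $k'$-good pair with probability at least $3/4-1/20>1/2$.

Suppose this happens in all $r$ steps. The last pair is $k$-good with $k<1$, so some term $T$ has $T(Y)=1$ and $P_T\subseteq A\subseteq Y$. Hence $A$ is positive. Each step added to $A$ only elements of one set $P_{T'}\subseteq X$, where $T'$ is a term. So $A$ is an $r$-thin subset of $X$. $\Box$

## 5 Learning $h\in\mathcal M_a^{D,\eta}(f)$

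We give two algorithms, one with few examples and one with few rounds. Both return $h_{\mathcal Z}$ for a family $\mathcal Z$ of positive sets, so both always satisfy $h\Rightarrow\mathcal M_a(f)$. Let $0<\eta<1$.

### 5.1 Few Examples

Here we merge the examples as in [Bs95] and then take thin subsets of the results.

**Theorem 7.** There is an efficient parallel algorithm that uses
$$m=\left\lceil\frac1\eta\left(2t\min\{n,\ r_1\ln t\}+\ln\frac4\delta\right)\right\rceil$$
examples and with probability at least $1-\delta$ returns $h\in\mathcal M_a^{D,\eta}(f)$.

**Proof.** Start with the list of positive examples. Join two entries by an edge if their intersection is positive. Find a maximal matching, which can be done in NC [Lu86], and replace each matched pair by its intersection.

By lemma 1, no two unmatched entries satisfy the same term. So a list of length $u$ becomes a list of length at most $(u+t)/2$. After $\lceil\log m\rceil$ repetitions we have at most $t+1\le2t$ positive sets $X_i$, and every positive example contains one of them.

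On each $X_i$ run $\lceil2n\ln(4t/\delta)\rceil$ independent copies of the algorithm of theorem 6(1), and let $\mathcal Z$ consist of all the outputs. Since $2^{r_1}\le2n$, with probability at least $1-\delta/2$ the family $\mathcal Z$ contains an $r_1$-thin subset of every $X_i$. Now apply lemma 2 with confidence parameter $\delta/2$. $\Box$

### 5.2 Few Rounds

We can no longer afford $\log m$ matchings. By lemma 3 it is enough to merge about $r_2$ examples, provided that they all come from the part of the distribution that remains to be covered. When many merges are done at the same time, this part is not known in advance. We therefore choose the pairs by a rule that works for every part.

The matrix below is a form of Lovász's relaxation of clique cover [Lo79]. The normalization is the one used for clustering in [PW07].

**Lemma 8.** Consider a graph on $\{1,\dots,N\}$, with all loops, whose vertices can be partitioned into at most $t$ cliques. Given only the graph and $t$, we can compute in polynomial time a distribution on ordered edges $(u,v)$ such that

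1. each of $u$ and $v$ is uniformly distributed;
2. $\Pr[u,v\in V]\ge(|V|/N)^2$ for every set of vertices $V$;
3. $\Pr[(u,v)\in\Pi]\le\sqrt{(t+1)|\Pi|/N^2}$ for every set of ordered pairs $\Pi$.

**Proof.** Let $\mathcal P$ be the polytope of symmetric nonnegative $N\times N$ matrices that vanish on the non-edges, have row sums 1, and have trace at most $t$. It contains a positive semidefinite matrix: for each clique of the partition, of size $b$, take a diagonal block with all entries $1/b$.

The ellipsoid method finds a point of a rational polytope at which a given efficiently computable concave function is within any prescribed additive error of its maximum [GLS88]. The least eigenvalue is such a function. So we can find $Q_0\in\mathcal P$ with least eigenvalue at least $-1/N$. Put $Q=(NQ_0+\mathrm{Id})/(N+1)$. This matrix is positive semidefinite and doubly stochastic, vanishes on the non-edges, and has trace at most $t+1$. Give $(u,v)$ the probability $Q_{uv}/N$. Part 1 is immediate.

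Write the indicator vector of $V$ as $\alpha\mathbf 1+w$, where $\alpha=|V|/N$ and $w\perp\mathbf 1$. Since $Q\mathbf 1=\mathbf 1$, the probability in part 2 is $\alpha^2+w^{\mathsf T}Qw/N\ge\alpha^2$.

The eigenvalues of $Q$ lie in $[0,1]$, so $\sum_{u,v}Q_{uv}^2=\operatorname{tr}Q^2\le t+1$. Part 3 follows by the Cauchy–Schwarz inequality. $\Box$

Let $K\ge2$ be a power of two. The procedure in figure 2 receives positive sets $X_1,\dots,X_N$. For a set of indices $G$ write $X_G=\bigcap_{i\in G}X_i$.

> **Group**$(X_1,\dots,X_N)$
>
> 1) $G_u\leftarrow\{u\}$ for $u=1,\dots,N$.
> 2) Repeat $\log K$ times:
>
>    2.1) Join $u$ and $v$ by an edge if $X_{G_u}\cap X_{G_v}$ is positive.
>
>    2.2) Draw $N$ independent pairs $(u,v)$ from the distribution of lemma 8.
>
>    2.3) Replace $G_1,\dots,G_N$ by the $N$ unions $G_u\cup G_v$.
> 3) Return $G=G_1$.

Figure 2: *Choosing a small group of examples.*

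All the sets $X_{G_u}$ stay positive. Assign to each of them a term that it satisfies. By lemma 1 this partitions the graph into at most $t$ cliques, so lemma 8 applies. The procedure uses $\log K$ rounds.

**Lemma 9.** For every fixed $V\subseteq\{1,\dots,N\}$,
$$\Pr[G\subseteq V]\ge(|V|/N)^K\qquad\text{and}\qquad\Pr[|G|<K]\le K^2\sqrt{(t+1)/N}.$$

**Proof.** After $\ell$ repetitions, let

- $\alpha_\ell$ be the expected fraction of groups that lie inside $V$;
- $\pi_\ell$ be the expected fraction of ordered pairs $(u,v)$ with $G_u\cap G_v\ne\emptyset$;
- $d_\ell$ be the expected fraction of groups with fewer than $2^\ell$ elements.

Part 2 of lemma 8 and Jensen's inequality give $\alpha_{\ell+1}\ge\alpha_\ell^2$. Also $\alpha_0=|V|/N$.

Two new groups with different indices are drawn independently, and each is the union of two uniformly distributed old groups. Hence $\pi_{\ell+1}\le1/N+4\pi_\ell$. Since $\pi_0=1/N$, we get $\pi_\ell\le(1+4+\dots+4^\ell)/N\le4^{\ell+1}/N$.

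A new group is too small only if one of its two parts is too small or the parts intersect. By parts 1 and 3 of lemma 8 and Jensen's inequality,
$$d_{\ell+1}\le2d_\ell+\sqrt{(t+1)\pi_\ell}\le2d_\ell+2^{\ell+1}\sqrt{(t+1)/N}.$$
Since $d_0=0$, we get $d_\ell\le\ell\,2^\ell\sqrt{(t+1)/N}$.

The final groups are identically distributed, so both bounds follow by taking $\ell=\log K$. $\Box$

Now let $f$ be a CDNF, and let $K$ be the least power of two with $K\ge\max\{r_2,2\}$. Put
$$N=\left\lceil\frac{16K^4(t+1)}{\eta^2}\right\rceil,\qquad\beta=\frac{\eta}{4tN},\qquad p=\frac{\eta}{2^{r_2+1}}.$$
Let $\mu$ be a distribution on positive sets. A *trial for $\mu$* draws $X_1,\dots,X_N$ independently from $\mu$, runs **Group**, and applies the algorithm of theorem 6(2) to $X_G$. It returns a positive set $Z$ and uses $O(r_2)$ rounds.

**Lemma 10.** For every fixed family $W$ with $\mu(W)\ge\eta^{1/K}$, with probability at least $p$ the output of a trial satisfies
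$$\mu\{X\in W:Z\subseteq X\}\ge\beta .$$

**Proof.** Let $V=\{i:X_i\in W\}$. By lemma 9 and Jensen's inequality,
$$\Pr[G\subseteq V]\ge \mathbb E\big[(|V|/N)^K\big]\ge\mu(W)^K\ge\eta .$$
By the choice of $N$, we have $|G|<K$ with probability at most $\eta/4$. By the choice of $\beta$, the conclusion of lemma 3 for $r=r_2$ fails with probability at most $\eta/4$. So with probability at least $\eta/2$ the group $G$ consists of $K$ indices of $V$ and that conclusion holds.

Given this, with probability at least $2^{-r_2}$ we have $Z\subseteq U\subseteq X_G$ for some $r_2$-union $U$. By lemma 3 the members of $W$ that contain $U$ have measure at least $\beta$. They all contain $Z$. $\Box$

**Theorem 11.** Let $f$ be a CDNF. There is an algorithm that runs in time $\mathrm{poly}(n,t,s,1/\eta,\log(1/\delta))$, uses $O((\log\log nt)^2)$ rounds, and with probability at least $1-\delta$ returns $h\in\mathcal M_a^{D,\eta}(f)$.

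**Proof.** Put $b=\lceil1/\beta\rceil$ and $H=b\lceil p^{-1}\ln(2Kb/\delta)\rceil$. Start with $\mathcal Z=\emptyset$ and perform $K$ stages. In a stage, let $\mu$ be $D$ conditioned on $f=1$ and $h_{\mathcal Z}=0$. Run $H$ independent trials for $\mu$ side by side, and add their outputs to $\mathcal Z$. At the end return $h_{\mathcal Z}$.

A stage needs $HN$ draws from $\mu$. For each of them take a block of $\lceil\eta^{-1}\ln(2KHN/\delta)\rceil$ new examples and use its first uncovered positive example. If some block has none, stop and return $h_{\mathcal Z}$. While $\Pr_D[f=1,\ h_{\mathcal Z}=0]>\eta$, a stage stops in this way with probability at most $\delta/(2K)$. Conditioned on not stopping, the draws are independent with distribution $\mu$.

For the analysis only, divide the trials of a stage into $b$ equal batches and reveal the batches one at a time. Let $W$ be the family of sets that the earlier batches do not cover. If $\mu(W)\ge\eta^{1/K}$, then by lemma 10 the next batch reduces $\mu(W)$ by at least $\beta$, except with probability $\delta/(2Kb)$. After $b$ such reductions nothing would remain. So, except with probability $\delta/(2K)$, the stage ends with $\mu(W)<\eta^{1/K}$.

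Hence, with probability at least $1-\delta$, every stage that begins with $\Pr_D[f=1,\ h_{\mathcal Z}=0]>\eta$ multiplies this probability by at most $\eta^{1/K}$. It is therefore at most $\eta$ at the end.

The number of rounds is $O(Kr_2)=O(r_2^2)$. The numbers $N$, $1/\beta$, $1/p$ and $H$ are polynomial, and so is the time. $\Box$

## 6 Learning CDNF in Few Rounds

We now combine the monotone extensions for several assignments $a$, as in [Bs95].

**Theorem 12.** Let $f$ have a DNF with $t$ terms and a CNF with $s$ clauses. Under any distribution $D$, we can find in time $\mathrm{poly}(n,t,s,1/\epsilon,\log(1/\delta))$, with
$$O\big((\log\log nt)^2\big)$$
rounds of membership queries, a hypothesis $h$ that with probability at least $1-\delta$ satisfies $\Pr_D[h\ne f]\le\epsilon$.

**Proof.** Take $m_0=\lceil(2s/\epsilon)\ln(4s/\delta)\rceil$ examples and let $\mathcal A$ be the set of negative ones. Call a clause $C$ *heavy* if $\Pr_D[C=0]\ge\epsilon/(2s)$. With probability at least $1-se^{-\epsilon m_0/(2s)}\ge1-\delta/4$, every heavy clause is 0 on some $a\in\mathcal A$.

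Run the algorithm of theorem 11 for all $a\in\mathcal A$ side by side, with $\eta=\epsilon/(2m_0)$ and confidence parameter $\delta/(2m_0)$. Let $h_a$ be the outputs, and return $h=\bigwedge_{a\in\mathcal A}h_a$.

Suppose no failure occurs. Then $\Pr_D[f=1,\ h=0]\le m_0\eta=\epsilon/2$. By lemma 1, $h$ implies every heavy clause. So if $f(x)=0$ and $h(x)=1$, then $x$ falsifies a clause that is not heavy. This has probability at most $\epsilon/2$. $\Box$

In particular, decision trees of polynomial size and any depth are PAC-learnable in polynomial time with $O((\log\log n)^2)$ rounds.

## 7 The Parallel Algorithm for $\tau$-CDNF

Theorem 7 replaces the factor $n$ in the bound of [Bs95] by $O(\log n\log t)$. To save a factor of almost $1/\epsilon$ as well, we keep only some of the functions $h_a$. We select them with the parallel set cover method of Berger, Rompel and Shor [BRS94], in the form used in [GMRV20]. We include a proof of the property that we need.

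**Lemma 13.** Given sets $R_1,\dots,R_u\subseteq\{1,\dots,M\}$ and an integer $d\ge1$, we can find, with probability at least $1-\delta$, a set of indices $I$ such that $R=\bigcup_{i\in I}R_i$ satisfies
$$d|I|\le4|R|\qquad\text{and}\qquad|R_i\setminus R|<d\ \text{ for all }i.$$
The number of processors is polynomial, and the time is polylogarithmic, in $u$, $M$ and $1/\delta$.

**Proof.** Call a set *eligible* if it has at least $d$ points that are not yet covered. In iteration $j=0,\dots,\lceil\log u\rceil$, each eligible set joins $I$ independently with probability $p_j=\min\{1,2^j/u\}$. The last iteration ensures the second property.

Fix a point $y$. Let $\nu(y)$ be the number of sets that contain $y$ and join in the iteration in which $y$ is first covered, and let $\nu(y)=0$ if $y$ is never covered. Then $d|I|\le\sum_y\nu(y)$.

If $y$ is uncovered at the start of iteration $j$, let $\lambda_j$ be $p_j$ times the number of eligible sets that contain $y$. Otherwise let $\lambda_j=0$. Then
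$$\mathbb E\,\nu(y)=\sum_j\mathbb E\,\lambda_j\qquad\text{and}\qquad\Pr[y\in R]\ge\sum_j\mathbb E\big[1-e^{-\lambda_j}\big].$$
Since $\lambda_0\le1$, we have $\lambda_0\le2(1-e^{-\lambda_0})$. Given the state at the start of iteration $j$, the expectation of $\lambda_{j+1}$ is at most $2\lambda_je^{-\lambda_j}\le2(1-e^{-\lambda_j})$. Therefore $\mathbb E\,\nu(y)\le4\Pr[y\in R]$.

So the integer $d|I|-4|R|$ has expectation at most 0. It is always at least $-4M$, and hence it is at most 0 with probability at least $1/(4M+1)$. Run $\lceil(4M+1)\ln(1/\delta)\rceil$ copies in parallel and keep one for which it is at most 0. $\Box$

Let $q$ be the least positive integer with $(32q+100)2^{-q}\le\epsilon/2$. Then $2^q=O(\epsilon^{-1}\log(1/\epsilon))$. With $m_0$ as in the proof of theorem 12, put
$$\eta=\frac{2^{-q}}{s},\qquad\Lambda=\left\lceil\ln\frac{16m_0}{\delta}\right\rceil,\qquad M=\frac\Lambda\eta,\qquad\theta=32\Lambda .$$

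> **Select-and-Learn**
>
> 1) Take $m_0$ examples. Let $\mathcal A$ be the set of negative ones.
> 2) For all $a\in\mathcal A$ compute $h_a$ by theorem 7, with accuracy $\eta$ and confidence parameter $\delta/(4m_0)$. Use the same new sample for all $a$.
> 3) Take $M$ new examples. Let $R_a$ be the set of indices of the negative ones on which $h_a=0$.
> 4) For $d=2^q\theta,2^{q-1}\theta,\dots,\theta$, apply lemma 13 to the uncovered parts of the sets $R_a$, with confidence parameter $\delta/(4(q+1))$.
> 5) Let $I\subseteq\mathcal A$ consist of all the assignments selected in line 4. Return $h=\bigwedge_{a\in I}h_a$.

Figure 3: *The parallel algorithm for $\tau$-CDNF. An empty conjunction is 1.*

**Theorem 14.** Let $f$ be a $\tau$-CDNF under $D$. The algorithm **Select-and-Learn** is efficient in parallel, uses
$$O\left(\frac s\epsilon\log\frac1\epsilon\left(t\min\{n,\ \log n\log t\}+\log\frac{s}{\epsilon\delta}\right)\right)$$
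examples, and with probability at least $1-\delta$ returns $h$ with $\Pr_D[h\ne f]\le\tau+\epsilon$.

**Proof.** The bounds on the resources follow from theorem 7, lemma 13 and the choice of parameters. We bound the error.

Let $S$ be the set of assignments that falsify a heavy clause of $g$. Since $f\Rightarrow g$, they are all negative. Let $S'=f^{-1}(0)\setminus S$. An assignment in $S'$ either has $f\ne g$ or falsifies a clause that is not heavy. So $D(S')\le\tau+\epsilon/2$.

Each of lines 1, 2 and 4 fails with probability at most $\delta/4$. Suppose none of them fails. Then each $h_a$ is in $\mathcal M_a^{D,\eta}(f)$, and by lemma 1 each heavy clause is implied by some $h_a$.

We first bound $|I|$. When line 4 reaches a value $d$, at most $2ds$ examples from $S$ are uncovered. For the first value this holds because $M\le2ds$. For a later value it holds because every $R_a$ has fewer than $2d$ uncovered points, and at most $s$ of the sets $R_a$ together contain all the examples from $S$. In the same way, at most $s\theta$ examples from $S$ are uncovered at the end.

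Suppose that $w_d$ examples from $S'$ become covered at the value $d$. By lemma 13, at most $4(2ds+w_d)/d$ assignments are selected at this value. With $w=\sum_dw_d$ we get
$$|I|\le8s(q+1)+4w/\theta. \tag{3}$$

Next we pass from the sample to the distribution. If an event of probability $\gamma$ occurs $\nu$ times in $M$ independent examples, then $\mathbb E\,e^{-\nu}\le e^{-M\gamma/2}$ and $\mathbb E\,e^{\nu}\le e^{2M\gamma}$. By Markov's inequality, each of the bounds
$$M\gamma\le2(\nu+\ell)\qquad\text{and}\qquad M\gamma\ge(\nu-\ell)/2$$
fails with probability at most $e^{-\ell}$.

For every $I'\subseteq\mathcal A$ put $h_{I'}=\bigwedge_{a\in I'}h_a$ and $\ell=(|I'|+1)\Lambda$. Apply the first bound to $S\cap\{h_{I'}=1\}$ and the second to $S'\cap\{h_{I'}=0\}$. These events are fixed before line 3. The total failure probability is at most
$$2\sum_{j\ge0}m_0^{\,j}e^{-(j+1)\Lambda}\le4e^{-\Lambda}\le\delta/4 .$$

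So we may use both bounds for $I'=I$. With $\ell=(|I|+1)\Lambda$ and $\eta=\Lambda/M$,
$$\begin{aligned}
\Pr_D[h\ne f]&\le|I|\eta+D(S\cap\{h=1\})+D(S')-D(S'\cap\{h=0\})\\
&\le\tau+\frac\epsilon2+\frac1M\left(|I|\Lambda+2(s\theta+\ell)-\frac{w-\ell}2\right)\\
&\le\tau+\frac\epsilon2+\frac1M\left(2s\theta+4\ell-\frac w2\right).
\end{aligned}$$
By (3) and $\theta=32\Lambda$ we have $4\ell\le32\Lambda s(q+1)+4\Lambda+w/2$. The terms with $w$ cancel, and therefore
$$\Pr_D[h\ne f]\le\tau+\frac\epsilon2+\frac{\Lambda s(32q+100)}M=\tau+\frac\epsilon2+(32q+100)2^{-q}\le\tau+\epsilon.\qquad\Box$$

## References

[A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[AK95] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[ANPS25] J. Alman, S. Nadimpalli, S. Patel and R. A. Servedio. DNF learning via locally mixing random walks. In *Proceedings of STOC*, 2025. arXiv:2505.18839.

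[BBBKV00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3):506–530, 2000.

[BH19] N. H. Bshouty and C. A. Haddad-Zaknoon. Adaptive exact learning of decision trees from membership queries. In *Proceedings of ALT*, 2019. arXiv:1901.07750.

[BRS94] B. Berger, J. Rompel and P. W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *Journal of Computer and System Sciences*, 49(3):454–477, 1994.

[Bs93] N. H. Bshouty. Exact learning via the monotone theory. In *Proceedings of FOCS*, pages 302–311, 1993.

[Bs95] N. H. Bshouty. The monotone theory for the PAC-model. *Electronic Colloquium on Computational Complexity*, TR95-059, 1995.

[F07] V. Feldman. Attribute-efficient and non-adaptive learning of parities and DNF expressions. *Journal of Machine Learning Research*, 8:1431–1460, 2007.

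[GLS88] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GMRV20] C. Grunau, S. Mitrović, R. Rubinfeld and A. Vakilian. Improved local computation algorithm for set cover via sparsification. In *Proceedings of SODA*, 2020. arXiv:1910.14154.

[KUW88] R. M. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 36(2):225–253, 1988.

[Lo79] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25(1):1–7, 1979.

[Lu86] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM Journal on Computing*, 15(4):1036–1053, 1986.

[PW07] J. Peng and Y. Wei. Approximating K-means-type clustering via semidefinite programming. *SIAM Journal on Optimization*, 18(1):186–205, 2007.

[V84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
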